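# A Short Derivation of the Average Age of Information in Multi-Source FCFS Queueing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several sensors share a server, the packets of each sensor delay the updates of the others. We study a stable first-come first-served (FCFS) queue with one server, an unlimited buffer, independent Poisson sources, and a common service time distribution. For exponential service times, Moltafet, Leinonen, and Codreanu expressed the average age of information (AoI) of a source through a double integral of transient queue-length probabilities. We give a short, elementary proof of their theorem. A known identity turns the AoI into the delivery time of one packet, and conditioning on one event gives a generating function equation. Evaluating this equation at two points proves the theorem, and a third point gives the closed form of Kaul and Yates. For general service times with a finite second moment, the same starting point gives a short proof of the average AoI formula of Inoue and Takine.

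## I. Introduction

A destination that monitors a remote process needs a recent sample of it. The age of information (AoI) measures how well this need is met: if the newest sample received by time $t$ was generated at time $U(t)$, the AoI is $t-U(t)$. A basic model for sensors sharing a link is a first-come first-served (FCFS) queue with several Poisson sources. Its average AoI is usually computed from the joint behavior of a packet's waiting time and the interarrival time preceding it. The dependence between these two variables makes the calculation delicate. In this paper, we avoid that calculation.

### A. Related Works

The average AoI of the single-source M/M/1 queue was found in [1]. The multi-source case was treated in [2], [3], where a conditional dependence was overlooked. Three correct derivations followed.

Moltafet, Leinonen, and Codreanu [4] distinguished whether a packet arrives before or after its predecessor departs. They evaluated three conditional expectations using conditional densities and derivatives of the system time transform. Their formula contains a double integral $\Psi$, which they computed numerically.

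Kaul and Yates [5] applied stochastic hybrid systems to a finite-buffer queue, solved a doubly indexed linear system through a second-order recurrence, and let the buffer size tend to infinity. They obtained a closed form and noted its numerical agreement with [4].

Inoue and Takine [6] found the transform of the AoI distribution for general, source-dependent service times. Theirs is the shortest earlier derivation we know. It combines the relation between AoI and peak AoI from [7] with the double transform of the transient M/G/1 workload, and then differentiates to obtain the mean. Inoue and Mandjes [8] extended this approach to a source with renewal arrivals.

Our tools also have precedents. Champati, Al-Zubaidy, and Gross [9, Lemma 2] described the AoI of a periodic source through the first packet generated after a fixed instant. The stationary form of this idea, which is our Lemma 1, appears in [10, Eq. (12)] for parallel servers. Finding a boundary term from a zero of the coefficient of a generating function is a classical technique for the M/M/1 queue [11].

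### B. Contributions

The AoI formulas below are known, and our contribution is their derivation. We prove [4, Theorem 1] in its original form for every stable choice of rates. Apart from ergodicity, the only queueing result used is the geometric stationary distribution of the M/M/1 queue. The proof needs no joint distribution of interarrival and waiting times, no formula for a transient distribution or its transform, and no truncation. It also evaluates $\Psi$, which shows algebraically that the formulas of [4] and [5] agree. Separately, we derive the mean formula of [6] for a common service time distribution with a finite second moment.

### C. Organization

Section II gives the model and the results. Section III reduces the AoI to a delivery time, and Section IV completes the proof of the main theorem. Section V treats general service times. Section VI checks the results against earlier formulas, and Section VII concludes.

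## II. System Model and Summary of Results

Independent Poisson sources send packets to one FCFS server with an unlimited buffer. The service times are independent copies of a random variable $S$ with mean $1/\mu$, and they are independent of the arrivals. We study source 1, of rate $\lambda_1>0$, and merge all other sources into source 2, of rate $\lambda_2\ge0$. Put
$$\lambda=\lambda_1+\lambda_2,\qquad \rho_c=\lambda_c/\mu,\qquad \rho=\rho_1+\rho_2 .$$
We assume $\rho<1$ throughout.

**Definition 1** (AoI). Let $U_1(t)$ be the generation time of the newest source 1 packet delivered by time $t$. The AoI of source 1 is $\Delta_1(t)=t-U_1(t)$.

### A. Average AoI

Since $\rho<1$, the queue has a stationary and ergodic version on the whole time axis. A queue with the same input and any finite initial backlog coincides with this version after an almost surely finite time [12, Ch. 2]. We therefore work with the stationary version. By the ergodic theorem, the average AoI is, almost surely,
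$$\Delta_1=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta_1(t)\,\mathrm dt=\mathbb E[\Delta_1(0)].\tag{1}$$

### B. Summary of the Main Results

Consider an M/M/1 queue with arrival rate $\lambda_2$ and service rate $\mu$. Let $\bar P_{m|j}(\tau)$ be the probability that it holds $m$ packets at time $\tau$, given that it holds $j$ packets at time $0$. Packet counts always include the packet in service. Following [4], define
$$\Psi(\mu,\rho_1,\lambda_2)=\int_0^\infty\!\!\int_0^\infty(t+\tau)\,e^{-\mu(t+\rho_1\tau)}\sum_{m=0}^\infty\sum_{j=0}^\infty m\,\bar P_{m|j}(\tau)\frac{(\lambda_2t)^j}{j!}\,\mathrm d\tau\,\mathrm dt.\tag{2}$$
We will not need the classical Bessel function formula for $\bar P_{m|j}$.

**Theorem 1** ([4, Theorem 1]). *If $S$ is exponential and $\rho<1$, then*
$$\Delta_1=\lambda_1^2(1-\rho)\Psi(\mu,\rho_1,\lambda_2)+\frac1\mu\left(\frac1{\rho_1}+\frac{\rho}{1-\rho}+\frac{(2\rho_2-1)(\rho-1)}{(1-\rho_2)^2}+\frac{2\rho_1\rho_2(\rho-1)}{(1-\rho_2)^3}\right).\tag{3}$$

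**Corollary 1** (equivalent to [5, Theorem 2]). *Under the same assumptions,*
$$\Delta_1=\frac1\mu\left(\frac1{\rho_1}+\frac\rho{1-\rho}+\frac{1-\rho}{1-r}\right),\qquad r=\frac{1+\rho-\sqrt{(1+\rho)^2-4\rho_2}}2.\tag{4}$$

Both statements are proved in Sections III and IV. For general service times, write $L_S(a)=\mathbb E[e^{-aS}]$.

**Theorem 2** ([6, Corollary 1], for a common service time distribution). *If $\mathbb E[S^2]<\infty$ and $\rho<1$, then*
$$\Delta_1=\frac{\lambda\mathbb E[S^2]}{2(1-\rho)}+\frac1\mu+\frac{\rho_2}{\lambda_1}+\frac{1-\rho}{\lambda_1L_S(\gamma)},\tag{5}$$
*where $\gamma$ is the unique positive solution of $\gamma+\lambda_2L_S(\gamma)=\lambda$.*

Theorem 2 is proved in Section V and plays no part in the proof of Theorem 1.

## III. AoI as a Delivery Time in a Multi-Source M/G/1 Queueing Model

Call the first source 1 packet generated at or after time $0$ the *tagged packet*. Let $X$ be its generation time, $W^*$ its waiting time, and $D$ its delivery time.

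**Lemma 1** (cf. [9], [10]). *The random variables $\Delta_1(0)$ and $D$ have the same distribution. Consequently,*
$$\Delta_1=\frac1{\lambda_1}+\mathbb E[W^*]+\frac1\mu.\tag{6}$$

*Proof.* Let $x\ge0$. We have $\Delta_1(x)\le x$ exactly when some source 1 packet generated at or after time $0$ has been delivered by time $x$. Under FCFS, this is the event $D\le x$. By stationarity,
$$\Pr[\Delta_1(0)\le x]=\Pr[\Delta_1(x)\le x]=\Pr[D\le x].$$
Now $D$ is the sum of $X$, $W^*$, and one service time, and $X$ is exponential with rate $\lambda_1$. Hence (6) follows from (1). ∎

**Remark 1.** The variables $X$ and $W^*$ are dependent, but (6) involves only the mean of their sum. Note also that $W^*$ is not the waiting time of a typical packet, because source 1 is silent during $[0,X)$.

## IV. Exact Average AoI in a Multi-Source M/M/1 Queueing Model

Let $S$ be exponential. Recall that a stationary M/M/1 queue with load $a<1$ holds $j$ packets with probability $(1-a)a^j$ [13, Ch. 3].

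Let $n_j$ be the expected number of packets that the tagged packet finds on arrival, given that the system holds $j$ packets at time $0$. Define
$$G(z)=\sum_{j=0}^\infty n_jz^j.$$
On average, $\lambda_2/\lambda_1$ packets arrive during $[0,X)$. Thus $0\le n_j\le j+\lambda_2/\lambda_1$, and the series converges for $|z|<1$.

Every packet found by the tagged packet has mean remaining service time $1/\mu$. Averaging over the state at time $0$ gives
$$\mathbb E[W^*]=\frac{(1-\rho)\,G(\rho)}{\mu}.\tag{7}$$

**Lemma 2.** *For $|z|<1$,*
$$\big[\rho_1z+(z-\rho_2)(1-z)\big]\,G(z)=\frac{\rho_1z^2}{(1-z)^2}+(z-\rho_2)\,n_0.\tag{8}$$

*Proof.* Generate the departures by a Poisson clock of rate $\mu$ whose ticks have no effect when the system is empty. The first event after time $0$ is a source 1 arrival, a source 2 arrival, or a tick, with probabilities in the ratio $\rho_1:\rho_2:1$. In the first case, the tagged packet finds $j$ packets. In the other two cases, the process starts afresh from $j+1$ and $\max(j-1,0)$ packets, respectively. Hence
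$$(1+\rho)\,n_j=\rho_1j+\rho_2\,n_{j+1}+n_{\max(j-1,0)},\qquad j\ge0.$$
Multiplying by $z^{j+1}$ and summing over $j$ gives
$$(1+\rho)zG(z)=\frac{\rho_1z^2}{(1-z)^2}+\rho_2\big(G(z)-n_0\big)+z^2G(z)+zn_0,$$
which rearranges to (8). ∎

We now use (8) to express both $\Delta_1$ and $\Psi$ through the single number $n_0$.

*1) The average AoI ($z=\rho$).* At $z=\rho$, both the bracket in (8) and the factor $z-\rho_2$ equal $\rho_1$. Thus $G(\rho)=n_0+\rho^2/(1-\rho)^2$, and (6) and (7) give
$$\mu\Delta_1=\frac1{\rho_1}+\frac\rho{1-\rho}+(1-\rho)(1+n_0).\tag{9}$$

*2) The integral ($z=\rho_2$).* Let $M_j(\tau)=\sum_m m\bar P_{m|j}(\tau)$. Then
$$\int_0^\infty\lambda_1e^{-\lambda_1\tau}M_j(\tau)\,\mathrm d\tau=n_j,\qquad\quad\sum_{j=0}^\infty\rho_2^jM_j(\tau)=\frac{\rho_2}{(1-\rho_2)^2}.\tag{10}$$
The first identity holds because only source 2 feeds the queue until the independent exponential time $X$. The second holds because $(1-\rho_2)\rho_2^j$ is stationary for that queue and has mean $\rho_2/(1-\rho_2)$.

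All terms in (2) are nonnegative, so we may integrate over $t$ first, using
$$\int_0^\infty(t+\tau)e^{-\mu t}\frac{(\lambda_2t)^j}{j!}\,\mathrm dt=\rho_2^j\left(\frac{j+1}{\mu^2}+\frac\tau\mu\right).$$
Applying the two identities in (10) to the two resulting terms, respectively, we obtain
$$\mu\lambda_1^2\Psi=\rho_1\sum_{j=0}^\infty(j+1)n_j\rho_2^j+\frac{\rho_2}{(1-\rho_2)^2}.\tag{11}$$

The sum in (11) is the derivative of $zG(z)$ at $z=\rho_2$, and we read it off from (8). Setting $z=\rho_2$ there gives $G(\rho_2)=\rho_2/(1-\rho_2)^2$. (If $\rho_2=0$, this holds because $n_0=0$.) Differentiating (8) at $z=\rho_2$ then gives
$$\rho_1\sum_{j=0}^\infty(j+1)n_j\rho_2^j+\frac{\rho_2}{1-\rho_2}=\frac{2\rho_1\rho_2}{(1-\rho_2)^3}+n_0.$$
Together with (11), this yields
$$1+n_0=\mu\lambda_1^2\Psi+\frac{1-2\rho_2}{(1-\rho_2)^2}-\frac{2\rho_1\rho_2}{(1-\rho_2)^3}.\tag{12}$$
Substituting (12) into (9) gives (3). This proves Theorem 1. ∎

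*3) The closed form ($z=r$).* Suppose $\rho_2>0$. The bracket in (8) equals $-z^2+(1+\rho)z-\rho_2$. It is negative at $0$ and positive at $\rho_2$, so its smaller zero $r$ lies in $(0,\rho_2)$ and satisfies
$$\rho_2-r=\frac{\rho_1r}{1-r}.\tag{13}$$
At $z=r$, equation (8) reads $(\rho_2-r)n_0=\rho_1r^2/(1-r)^2$. Hence $n_0=r/(1-r)$. This also holds for $\rho_2=0$, when $n_0=r=0$. Substituting into (9) proves Corollary 1. ∎

**Remark 2.** Equation (12) now evaluates the integral that was computed numerically in [4]:
$$\Psi(\mu,\rho_1,\lambda_2)=\frac1{\mu\lambda_1^2}\left(\frac r{1-r}+\frac{\rho_2^2}{(1-\rho_2)^2}+\frac{2\rho_1\rho_2}{(1-\rho_2)^3}\right).$$

## V. Exact Average AoI in a Multi-Source M/G/1 Queueing Model

For general service times, we condition on the unfinished work $V$ at time $0$ instead of the number of packets. The Pollaczek–Khinchine formulas [13, Ch. 5] state that
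$$\mathbb E[V]=\frac{\lambda\mathbb E[S^2]}{2(1-\rho)},\qquad\mathbb E[e^{-aV}]=\frac{(1-\rho)a}{a-\lambda+\lambda L_S(a)},\quad a>0.\tag{14}$$
The following lemma replaces Lemma 2. It is known as a consequence of the transient workload transform (cf. [8, Eq. (23)]), and we prove it directly.

**Lemma 3.** *The equation $\gamma+\lambda_2L_S(\gamma)=\lambda$ has a unique positive solution, and*
$$\mathbb E[W^*\mid V=v]=v-\frac{1-\rho_2}{\lambda_1}+\frac{e^{-\gamma v}}\gamma.\tag{15}$$

*Proof.* See the Appendix. ∎

At $a=\gamma$, the denominator of the transform in (14) equals $\lambda_1L_S(\gamma)$. Averaging (15) over $V$ therefore gives
$$\mathbb E[W^*]=\frac{\lambda\mathbb E[S^2]}{2(1-\rho)}-\frac{1-\rho_2}{\lambda_1}+\frac{1-\rho}{\lambda_1L_S(\gamma)}.$$
Substituting into (6) proves Theorem 2. ∎

## VI. Validation Against Earlier Formulas

### A. Single-Source M/M/1 Queueing Model

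If $\lambda_2=0$, then $r=0$, and (4) becomes $\mu\Delta_1=1+1/\rho+\rho^2/(1-\rho)$. This is the formula of [1].

### B. Multi-Source M/M/1 Queueing Model

For $\rho_2>0$, put $\mathcal E=r/\rho_2$. The formula of [5] is
$$\mu\Delta_1=\frac{1-\rho}{(\rho-\rho_2\mathcal E)(1-\rho\mathcal E)}+\frac1{1-\rho}+\frac{\rho_2}{\rho_1}.\tag{16}$$
Since $\rho_2\mathcal E^2=(1+\rho)\mathcal E-1$, the first denominator equals $\rho_1\mathcal E$. By (13), $1/\mathcal E=1+\rho_1/(1-r)$. These two substitutions turn (16) into (4).

For example, let $\mu=1$, $\lambda_1=1/4$, and $\lambda_2=1/3$. Then $r=1/4$, $\gamma=1/3$, and $\mathcal E=L_S(\gamma)=3/4$. Each of (4), (5), and (16) gives $\Delta_1=268/45$.

## VII. Conclusions

In a stable FCFS queue with Poisson sources, the average AoI of a source is the mean time from a fixed instant until the next packet it generates is delivered. For exponential service times, this reduces the theorem of [4] and the closed form of [5] to the single identity (8). For a common general service time distribution with a finite second moment, it reduces the mean formula of [6] to a balance of work and the Pollaczek–Khinchine formulas.

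## Appendix: Proof of Lemma 3

Let $Y(t)$ be the work brought by source 2 during $(0,t]$, and put
$$Z=\sup_{0\le t\le X}\big(t-Y(t)\big).$$
The triple $(X,Y,Z)$ is independent of $V$. Given $V=v$, the unfinished work at a time $t<X$ is $v+Y(t)-t+I(t)$, where $I(t)$ is the idle time accumulated since time $0$. This work is nonnegative, and $I$ grows only when it is zero. Hence $I(X)=(Z-v)^+$, and
$$W^*=v+Y(X)-X+(Z-v)^+.\tag{17}$$

A classical argument [14, Ch. VII] shows that $Z$ is exponential. For $a\ge0$, let $\sigma_a=\inf\{t:t-Y(t)>a\}$. The process $t-Y(t)$ has no upward jumps, so it equals $a$ at time $\sigma_a$, and $\{Z>a\}=\{\sigma_a<X\}$. The strong Markov property of the Poisson input at $\sigma_a$ gives
$$\Pr[Z>a+b]=\Pr[Z>a]\,\Pr[Z>b],\qquad a,b\ge0.$$
Since $0<Z\le X$ almost surely, $Z$ is exponential with some rate $\gamma\in(0,\infty)$. The mean idle time is therefore $\mathbb E[(Z-v)^+]=e^{-\gamma v}/\gamma$. As $\mathbb E[Y(X)-X]=-(1-\rho_2)/\lambda_1$, taking expectations in (17) gives (15).

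To identify $\gamma$, take $v=0$. The server is idle until the first arrival, for a mean time $1/\lambda$. With probability $\lambda_2/\lambda$, this arrival is from source 2, and the process starts afresh with work $S$. Thus
$$\frac1\gamma=\frac1\lambda+\frac{\lambda_2}\lambda\cdot\frac{L_S(\gamma)}\gamma,$$
that is, $\gamma+\lambda_2L_S(\gamma)=\lambda$. The left side has derivative at least $1-\rho_2>0$ in $\gamma$, so the positive solution is unique. ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[2] R. D. Yates and S. Kaul, "Real-time status updating: Multiple sources," in *Proc. IEEE Int. Symp. Inform. Theory*, 2012, pp. 2666–2670.

[3] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inform. Theory*, vol. 65, no. 3, pp. 1807–1827, 2019.

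[4] M. Moltafet, M. Leinonen, and M. Codreanu, "On the age of information in multi-source queueing models," *IEEE Trans. Commun.*, vol. 68, no. 8, pp. 5003–5017, 2020. arXiv:1911.07029.

[5] S. K. Kaul and R. D. Yates, "Timely updates by multiple sources: The M/M/1 queue revisited," arXiv:2002.02817, 2020.

[6] Y. Inoue and T. Takine, "Exact analysis of the age of information in the multi-source M/GI/1 queueing system," arXiv:2404.05167, 2024.

[7] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inform. Theory*, vol. 65, no. 12, pp. 8305–8324, 2019.

[8] Y. Inoue and M. Mandjes, "Characterizing the age of information with multiple coexisting data streams," arXiv:2404.15623, 2024.

[9] J. P. Champati, H. Al-Zubaidy, and J. Gross, "Statistical guarantee optimization for AoI in single-hop and two-hop FCFS systems with periodic arrivals," arXiv:1910.09949, 2019.

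[10] "Age of information in updating systems with unreliable parallel servers," arXiv:2612.19341, 2026.

[11] N. T. J. Bailey, "A continuous time treatment of a simple queue using generating functions," *J. Roy. Statist. Soc. Ser. B*, vol. 16, no. 2, pp. 288–291, 1954.

[12] F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed. Berlin: Springer, 2003.

[13] L. Kleinrock, *Queueing Systems, Volume 1: Theory*. New York: Wiley, 1975.

[14] J. Bertoin, *Lévy Processes*. Cambridge: Cambridge University Press, 1996.
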